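# Commutative Dual-Self Aggregation under Arbitrary Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether aggregation commutes with updating depends on how the experts and the decision-maker update. We treat both updating rules as unknowns. The aggregation rule is any dual-self rule, the class that Yang (2024) characterizes by Pareto, Monotonicity, and Weak Commutativity. The experts share a continuous, nontrivial revision rule that changes the support of a belief only by deleting the states excluded by the evidence. The decision-maker may update her preference in any way. If the evidence leaves at least three states possible, commutativity implies that at most two experts matter or that the experts use Bayes' rule. In the Bayesian case, a piecewise linear rule commutes if and only if it is a Hurwicz mixture of a voting committee and its dual, with more weight on the committee. We find the decision-maker's updating rule explicitly. Without piecewise linearity, the same form is necessary, with the committee replaced by a mean that commutes with increasing fractional linear maps. With at least three experts and three states, no strongly Paretian dual-self rule commutes, however the decision-maker updates.

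## 1. Introduction

A decision-maker (DM) consults a panel of experts and forms a preference. Evidence then arrives, and she can either update her preference or consult the panel again. *Commutativity* asks that the two procedures agree. The usual way to study it is to fix the updating rules and solve for the aggregation rule.

Under ambiguity, the first step is contentious. Yang (2024) defines conditional preference by dynamic consistency and shows that Commutativity, together with two unanimity axioms, implies dictatorship. Yang then imposes the requirement only in situations where the meaning of updating is not in dispute. The resulting axiom, Weak Commutativity, characterizes the large class of *dual-self* aggregation rules. This leaves open whether the failure of full Commutativity is due to the aggregation rule or to the definition of updating. Either can happen.

**Thought Experiment 1** (What the Aggregate Remembers). Three experts assign probabilities $1/5$, $1/2$, and $4/5$ to a recession. A public signal multiplies the odds of a recession by four, so their posteriors are $1/2$, $4/5$, and $16/17$.

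A DM who averages moves from $1/2$ to about $.747$. Had all three experts started at $1/2$, she would have moved from $1/2$ to $.8$. The same initial preference and the same signal lead to two different outcomes. No updating rule, Bayesian or otherwise, can reproduce both.

Now suppose the DM values an act by putting weight $3/4$ on the lowest expert evaluation and $1/4$ on the highest. Her buying and selling prices for a unit bet on a recession are $.35$ and $.65$. From these she can recover the extreme opinions $1/5$ and $4/5$, update them, and mix them again. She obtains prices of about $.61$ and $.83$, exactly as if she had consulted the panel. Applying Bayes' rule to her own prices would have given the wrong answer, $.68$ and $.88$.

This paper studies the equation

$$\text{DM's update}\circ\text{aggregation}=\text{aggregation}\circ\text{experts' update}$$

with all three maps unknown. Aggregation is by any dual-self rule. The experts use a common continuous map, other than the identity, which deletes the states excluded by the evidence and otherwise preserves supports. The DM's update is unrestricted. We require the equation for just one piece of evidence.

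There are three main findings. The first two assume that the evidence leaves at least three states possible.

First, commutativity implies Bayes' rule. The only exceptions are dictatorships and certain two-expert rules, which reveal the beliefs that they aggregate.

Second, commutativity determines the form of aggregation. Let $a$ be the vector of expert evaluations of an act. Given a voting committee, let $L(a)$ be the highest price at which a winning coalition would buy the act, and $L^*(a)$ the lowest price at which one would sell it. With Bayesian experts, a piecewise linear rule commutes if and only if it evaluates the act by

$$\gamma L(a)+(1-\gamma)L^*(a),\qquad \gamma\in(1/2,1],$$

where $\gamma$ may depend on the sign of $L^*(a)-L(a)$. The DM must then update as in Thought Experiment 1. For general dual-self rules, the same form is necessary with $L$ replaced by a *Möbius mean*. An example shows that this enlargement cannot be avoided.

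Third, with at least three experts and three states, no dual-self rule that satisfies Strong Pareto commutes. This conflict cannot be resolved by a better theory of updating under ambiguity.

We also give necessary and sufficient conditions, without piecewise linearity, in three settings: two states with smooth revision, ambiguity-averse aggregation, and updating rules that extend Yang's conditional preference.

### 1.1 Literature Review

**Commutativity and Opinion Pooling.** Commutativity goes back to Madansky (1964). With Bayesian updating on both sides, it leads to geometric pooling (Genest, 1984a; Dietrich, 2021) and conflicts with non-dictatorial linear pooling (Genest, 1984b). Stewart and Ojea Quintana (2018) show that taking the convex hull of the experts' beliefs commutes with prior-by-prior updating, which gives sufficiency for the oligarchies in Theorem 4.1. Yang (2024) is the closest paper, and we use its framework.

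Leitgeb (2017), building on Gärdenfors (1982), also treats updating as the unknown. He fixes linear pooling and arrives at general imaging, which can give positive probability to states that had none. We exclude such revisions and leave the aggregation rule unknown as well.

**Ambiguity and Updating.** Our updating formula combines known ingredients. One is the generalized Bayes rule of Pires (2002). Another is to update perceived ambiguity while keeping the attitude to it fixed (Ghirardato, Maccheroni, and Marinacci, 2008; Frick, Iijima, and Le Yaouanq, 2022). A third is to undo a Hurwicz mixture by using complementary acts (Hartmann, 2023). What is new is that commutativity forces this construction. Committee functionals are familiar from strategy-proof voting (Moulin, 1980) and ordinal aggregation (Marichal, 2002).

**Foundations of Bayes' Rule.** Cripps (2018) and Chambers, Masatlioglu, and Raymond (2023) restrict an individual's revisions by consistency across stages of learning. Noor and Yang (2026) use projective geometry to derive Bayesian updating from axioms that vary the experiment. Our last step, from preservation of line segments to Bayes' rule, is a classical projective fact. We prove the version we need by the Pexider argument used by Chambers, Masatlioglu, and Raymond. The new step is to derive preservation of segments from aggregation.

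Section 2 gives the setup. Section 3 states the characterizations, Section 4 relates them to axioms on preferences, and Section 5 discusses their scope. The appendices contain the proofs.

## 2. Setup

Let $\Omega$ be a finite state space with $|\Omega|\ge2$, and let $N=\{1,\dots,n\}$ be the set of experts. The DM has a fixed affine utility with range $\mathbb R$, so we identify Anscombe–Aumann acts with vectors $v\in\mathbb R^\Omega$. A real number also denotes the corresponding constant vector. We identify a preference with its certainty equivalent, a continuous nondecreasing function $U:\mathbb R^\Omega\to\mathbb R$ with $U(c)=c$ for constants. Let $\mathcal R$ be the set of preferences.

An *aggregation rule* $\sigma$ assigns a preference $U_{\boldsymbol\mu}\in\mathcal R$ to each profile $\boldsymbol\mu\in(\Delta\Omega)^n$. Write $\boldsymbol\mu\cdot v=(\mu_1\cdot v,\dots,\mu_n\cdot v)$.

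**Definition 2.1.** An aggregation rule is *dual-self* if $U_{\boldsymbol\mu}(v)=I(\boldsymbol\mu\cdot v)$ for a nondecreasing $I:\mathbb R^n\to\mathbb R$ that is *constant linear*:

$$I(c+ka)=c+kI(a)\qquad(c\in\mathbb R,\ k\ge0).$$

It is *piecewise linear* if $I$ is linear on each of finitely many polyhedra covering $\mathbb R^n$.

By Chandrasekher, Frick, Iijima, and Le Yaouanq (2022), the nondecreasing constant linear functionals are exactly those of the form

$$I(a)=\max_{\Lambda\in\boldsymbol\Lambda}\min_{\lambda\in\Lambda}\lambda\cdot a,$$

where $\boldsymbol\Lambda$ is a compact collection of closed convex subsets of $\Delta N$. For $|\Omega|\ge3$, Yang (2024, Theorem 3.3) shows that a rule satisfying Pareto and Monotonicity is dual-self if and only if it satisfies Weak Commutativity. Our proofs use only Definition 2.1. Piecewise linear rules include linear pools, trimmed means, finite dual-self games, and the Choquet rules of Amarante and Ghossoub (2021).

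For a real function $F$ of a vector, define its *dual* by $F^*(a)=-F(-a)$. Thus $U_{\boldsymbol\mu}(v)$ and $U^*_{\boldsymbol\mu}(v)=I^*(\boldsymbol\mu\cdot v)$ are the DM's buying and selling prices for $v$. Functions of one variable act on vectors coordinate by coordinate, and $1_S$ is the indicator vector of $S$.

Let $E\subseteq\Omega$, with $|E|\ge2$, be the set of states that a piece of evidence leaves possible. A noisy signal has $E=\Omega$. Put $D_E=\{p\in\Delta\Omega:p(E)>0\}$.

**Definition 2.2.** A *revision on $E$* is a continuous map $\Phi:D_E\to\Delta\Omega$, other than the identity, such that $\operatorname{supp}\Phi(p)=E\cap\operatorname{supp}p$ for all $p$. It is *Bayesian* if

$$\Phi(p)(\omega)=\frac{\ell(\omega)p(\omega)}{\ell\cdot p}$$

for a likelihood $\ell\in\mathbb R_+^\Omega$ with support $E$.

Conditioning on $E$ is the case $\ell=1_E$. Non-Bayesian revisions include Grether's (1980) rule $\Phi(p)\propto\ell p^\eta$, with $0<\eta\ne1$. We write $\Phi\boldsymbol\mu=(\Phi(\mu_1),\dots,\Phi(\mu_n))$.

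## 3. Generally Commutative Aggregation Rules

### 3.1 Defining General Commutativity

**Axiom 1** (General Commutativity). There is a map $\Gamma:\mathcal R\to\mathcal R$ such that

$$\Gamma(U_{\boldsymbol\mu})=U_{\Phi\boldsymbol\mu}\qquad\text{for all }\boldsymbol\mu\in D_E^n.$$

When the axiom holds, we say that $\sigma$ *commutes with* $\Phi$. The updating rule $\Gamma$ may be tailored to $\sigma$ and $\Phi$, and it need not be continuous or dynamically consistent. The axiom therefore says only that

$$U_{\boldsymbol\mu}=U_{\boldsymbol\nu}\quad\Longrightarrow\quad U_{\Phi\boldsymbol\mu}=U_{\Phi\boldsymbol\nu}.\tag{1}$$

Every version of Commutativity in which the DM updates her preference, without further access to the experts' priors, implies (1).

Some rules satisfy (1) for a trivial reason. Call a dual-self rule *bilateral* if, for some experts $i,j$ and some $\gamma\in[0,1]\setminus\{1/2\}$,

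$$I(a)=\gamma\min(a_i,a_j)+(1-\gamma)\max(a_i,a_j).$$

Dictatorship is the case $i=j$. The two prices of an act reveal $\min(\mu_i\cdot v,\mu_j\cdot v)$, so the preference reveals the set $\{\mu_i,\mu_j\}$. Hence a bilateral rule commutes with every revision.

### 3.2 General Commutativity and Aggregation Rules

#### 3.2.1 Hurwicz Committee Rules

A *committee* is a family $\mathcal W$ of subsets of $N$ that contains $N$, omits $\emptyset$, and is closed under supersets. Its functional and the dual functional are

$$L(a)=\max_{S\in\mathcal W}\min_{i\in S}a_i,\qquad L^*(a)=\min_{S\in\mathcal W}\max_{i\in S}a_i.$$

A *Hurwicz function* is a function

$$H(x,y)=\begin{cases}\alpha x+(1-\alpha)y&\text{if }x\le y,\\ \beta x+(1-\beta)y&\text{if }x\ge y,\end{cases}\qquad\alpha,\beta\in(1/2,1].$$

**Definition 3.1.** A *Hurwicz committee rule* is a rule with $I=H(L,L^*)$. A *committee rule* is one with $I=L$.

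These are piecewise linear dual-self rules, and they include the bilateral rules.

**Theorem 3.1.** *Let $\sigma$ be a piecewise linear dual-self rule, and let $\Phi$ be a revision on $E$ with $|E|\ge3$. Then $\sigma$ commutes with $\Phi$ if and only if*

1. *$\sigma$ is bilateral, or*
2. *$\Phi$ is Bayesian and $\sigma$ is a Hurwicz committee rule.*

*In the second case, the update of each $U=U_{\boldsymbol\mu}$, $\boldsymbol\mu\in D_E^n$, is given by*

$$
\begin{aligned}
V(v)&=\frac{\gamma(v)U(v)-(1-\gamma(v))U^*(v)}{2\gamma(v)-1},\\
V_\ell(v)&=\max\{x\in\mathbb R:V(\ell\,(v-x))\ge0\},\\
\Gamma(U)&=H(V_\ell,V_\ell^*).
\end{aligned}\tag{2}
$$

*Here $\gamma(v)=\alpha$ if $U(v)\le U^*(v)$, $\gamma(v)=\beta$ otherwise, and $\ell\,(v-x)$ is the statewise product.*

The first line of (2) recovers the committee's valuation from the DM's two prices. The second updates it by the generalized Bayes rule, and the third restores the Hurwicz weights. The same rule commutes with every Bayesian revision, so the procedure can be repeated as evidence accumulates.

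For a Hurwicz committee rule, $\mathcal W=\{S:I(1_S)>1/2\}$. If the rule treats experts symmetrically, $L$ is therefore an order statistic, and

$$I(a)=\gamma a_{(k)}+(1-\gamma)a_{(n+1-k)},\qquad\gamma\ne1/2.$$

The median of an odd number of experts qualifies. A trimmed mean with at least two terms does not.

#### 3.2.2 Hurwicz–Möbius Rules

**Definition 3.2.** A *Möbius mean* is a continuous $P:\mathbb R^n\to\mathbb R$ such that $\min_i a_i\le P(a)\le\max_i a_i$ and

$$P(g(a))=g(P(a))$$

whenever $g$ is a fractional linear map that is finite and strictly increasing on an open interval containing every $a_i$. A dual-self rule is a *Hurwicz–Möbius rule* if $I=H(P,P^*)$ for a Hurwicz function $H$ and a Möbius mean $P$.

Committee functionals are Möbius means, and so is the dual of any Möbius mean. The mean $P$ need not be monotone, although $I$ must be. The next theorem is the main result.

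**Theorem 3.2.** *Suppose a dual-self rule $\sigma$ commutes with a revision $\Phi$ on $E$, where $|E|\ge3$. Then:*

1. *$\Phi$ is Bayesian, unless $\sigma$ is bilateral.*
2. *$\sigma$ is a Hurwicz–Möbius rule, $I=H(P,P^*)$.*
3. *There is a committee such that $I(a)=H(L(a),L^*(a))$ whenever $L(a)=L^*(a)$, and whenever all the $a_i$ lie between $L(a)$ and $L^*(a)$.*

By the third statement, a commuting rule can depart from a Hurwicz committee rule only in its response to outliers.

**Sketch of the Proof.** Place the experts on a line segment in the simplex, at positions $a_1,\dots,a_n$. The DM's preference then depends only on the pair $(I(a),I^*(a))$. Revising a belief on the segment and evaluating an act defines a function $\phi$ of the position. By (1), $\phi$ must respect the equivalence relation defined by this pair.

If some such $\phi$ is not monotone, a study of profiles with two or three distinct opinions shows that the rule is bilateral. Otherwise $\Phi$ maps segments into segments, and so it is Bayesian. In that case some $\phi$ is smooth and nonlinear. Its second-order expansion shows that the pair $(I,I^*)$ obeys an autonomous differential equation when every position moves according to $\dot z=z^2$. A change of coordinates splits this equation into $\dot P=P^2$ and $\dot P^*=(P^*)^2$, which gives the Möbius mean. The coefficient in the equation is a variance, and its nonnegativity places the Hurwicz weights in $(1/2,1]$.

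#### 3.2.3 Two States

With two states, a revision is described by the map $\phi:[0,1]\to[0,1]$ from the prior to the posterior probability of the first state. The three families of rules above then correspond exactly to three kinds of revision.

**Theorem 3.3.** *Let $|\Omega|=2$, let $\sigma$ be a dual-self rule, and let $\Phi$ be a revision.*

1. *If $\Phi$ is Bayesian, $\sigma$ commutes with it if and only if $\sigma$ is a Hurwicz–Möbius rule.*
2. *If $\Phi$ is not Bayesian, and $\phi$ is nondecreasing and $C^2$ on $(0,1)$, then $\sigma$ commutes with it if and only if $\sigma$ is a Hurwicz committee rule.*
3. *If $\phi$ is not monotone, $\sigma$ commutes with $\Phi$ if and only if $\sigma$ is bilateral.*

#### 3.2.4 An Example of Hurwicz–Möbius Aggregation

Suppose experts 1 and 2 are senior and expert 3 is junior. Put $y=\min(a_1,a_2)$, $z=\max(a_1,a_2)$, and $k(d,e)=de/(d+2e)$, with $k(0,0)=0$. Let

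$$I(a)=\begin{cases}z-2k(z-y,z-a_3)&\text{if }a_3\le y,\\ (2y+z)/3&\text{if }y\le a_3\le z,\\ y+k(z-y,a_3-y)&\text{if }a_3\ge z.\end{cases}\tag{3}$$

The junior expert matters only when he is an outlier, and his influence is bounded by the disagreement between the seniors.

**Proposition 3.1.** *Formula (3) defines a Hurwicz–Möbius rule that is not piecewise linear and that commutes with every Bayesian revision on every finite state space.*

Thus piecewise linearity cannot be dropped from Theorem 3.1.

## 4. General Commutativity and Decision-Making under Uncertainty

### 4.1 Commutativity and Ambiguity Aversion

A *multiple-weight rule* has $I(a)=\min_{\lambda\in\Lambda}\lambda\cdot a$ for a nonempty closed convex $\Lambda\subseteq\Delta N$ (Crès, Gilboa, and Vieille, 2011). These are the ambiguity-averse dual-self rules (Yang, 2024, Theorem 3.2). An *oligarchy* has $I(a)=\min_{i\in O}a_i$ for a nonempty $O\subseteq N$.

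**Theorem 4.1.** *Let $\Phi$ be a revision on $E$ with $|E|\ge3$. A multiple-weight rule commutes with $\Phi$ if and only if it is bilateral, or it is an oligarchy and $\Phi$ is Bayesian.*

An ambiguity-averse DM who listens to three or more experts must therefore entertain every weighting of them.

### 4.2 Commutativity and Conditional Dominance

Let $vEh$ be the act equal to $v$ on $E$ and to $h$ elsewhere. Yang's conditional preference ranks $v$ above $v'$ when $vEh$ is weakly preferred to $v'Eh$ for every $h$. This relation may be incomplete, and Yang remarks that a conditional weak order should extend it. The next axiom imposes that requirement on $\Gamma$.

**Axiom 2** (Conditional Dominance). For $U=U_{\boldsymbol\mu}$ with $\boldsymbol\mu\in D_E^n$, if $U(vEh)\ge U(v'Eh)$ for all $h$, then $\Gamma(U)(v)\ge\Gamma(U)(v')$.

**Theorem 4.2.** *Let $\Phi$ be conditioning on $E$, where $2\le|E|<|\Omega|$. A dual-self rule commutes with $\Phi$ through an updating rule satisfying Conditional Dominance if and only if it is a committee rule. In that case, for every $U=U_{\boldsymbol\mu}$ with $\boldsymbol\mu\in D_E^n$,*

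$$\Gamma(U)(v)=\max\{x:U(vEx)\ge x\}.$$

Among all ways of completing the conditional preference, commutativity thus selects the generalized Bayes rule.

### 4.3 An Impossibility Result

An aggregation rule satisfies *Strong Pareto* if $U_{\boldsymbol\mu}(v)>U_{\boldsymbol\mu}(v')$ whenever $\mu_i\cdot v\ge\mu_i\cdot v'$ for all $i$, with at least one strict inequality.

**Theorem 4.3.** *Suppose $n\ge3$ and $|\Omega|\ge3$. No dual-self rule satisfying Strong Pareto commutes with any revision.*

Unlike the dictatorship theorems of Genest (1984b) and Yang (2024), this result does not specify how the DM updates. The bound on $n$ is sharp: with two experts, a bilateral rule with $i\neq j$ and $0<\gamma<1$ satisfies Strong Pareto.

## 5. Discussion

The restriction to dual-self rules matters. The functional $I(a)=-\log\big(\frac1n\sum_i e^{-a_i}\big)$ defines a rule satisfying Pareto and Monotonicity, but it is not constant linear for $n\ge2$. For this rule, $e^{-U_{\boldsymbol\mu}}$ is the Laplace transform of the empirical distribution of beliefs. The preference reveals that distribution, so (1) holds for every revision. Constant linearity prevents the DM from storing the panel's opinions in the way her valuations vary with the size of the stakes. Similarly, geometric pooling, which violates Pareto, commutes with Grether's rule on full-support profiles.

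One question is not settled here. With Bayesian experts and three or more states, we do not prove that every Hurwicz–Möbius rule commutes. Sufficiency is established for Hurwicz committee rules and for the rule (3). For other Möbius means, one would have to check (1) on profiles that do not lie on a line.

## Appendix A: Proof of Theorem 3.2

Fix a dual-self rule and put

$$T=(I,I^*),\qquad m=\tfrac12(I+I^*),\qquad w=I^*-I.$$

Both coordinates of $T$ are nondecreasing and constant linear, hence 1-Lipschitz in the supremum norm. For all real $c$ and $k$,

$$m(c+ka)=c+k\,m(a),\qquad w(c+ka)=|k|\,w(a).\tag{4}$$

Write $a\approx b$ if $T(a)=T(b)$. By (4), affine maps of the line preserve this relation.

For a Hurwicz function $H$, let $\mathbf H(x,y)=(H(x,y),\,x+y-H(x,y))$. This map preserves the midpoint of $x$ and $y$, and multiplies $y-x$ by $2\alpha-1$ or $2\beta-1$ according to its sign. It is therefore a piecewise linear bijection of $\mathbb R^2$. For any function $P$, the identity $I=H(P,P^*)$ is equivalent to $T=\mathbf H(P,P^*)$.

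### Step 1: Reduction to One Variable

Call a continuous function $\phi$ on an open interval $J$ *compatible* if $a\approx b$ implies $\phi(a)\approx\phi(b)$ for all $a,b\in J^n$. Invertible affine changes of the argument or the value preserve compatibility.

**Lemma A.1.** *Suppose $\sigma$ commutes with a revision $\Phi$. For all $p,q\in D_E$ and $v\in\mathbb R^\Omega$, the function*

$$\phi_{p,q,v}(z)=v\cdot\Phi(p+z(q-p))$$

*is compatible on $(0,1)$. At least one of these functions is not affine.*

*Proof.* Let $\mu_i=p+a_i(q-p)$. For an act $v'$, put $d=(q-p)\cdot v'$. Constant linearity gives

$$U_{\boldsymbol\mu}(v')=p\cdot v'+\begin{cases}I(a)\,d&\text{if }d\ge0,\\ I^*(a)\,d&\text{if }d\le0.\end{cases}\tag{5}$$

Thus $T(a)$ determines $U_{\boldsymbol\mu}$. By (1), it determines $(U_{\Phi\boldsymbol\mu}(v),U^*_{\Phi\boldsymbol\mu}(v))=T(\phi_{p,q,v}(a))$.

If all these functions were affine, $\Phi$ would extend to an affine map on $\Delta\Omega$. If $E=\Omega$, this map fixes every vertex and is the identity, which is excluded. Otherwise take $j\notin E$. For each $k\in E$, the map equals the point mass $\delta_k$ on the segment $[\delta_k,\delta_j)$, so its extension sends $\delta_j$ to $\delta_k$. This is impossible because $|E|\ge2$. ∎

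### Step 2: Constructing the Möbius Mean

Let $g_t(z)=z/(1-tz)$. These maps satisfy $g_s\circ g_t=g_{s+t}$ and form the flow of $\dot z=z^2$.

Suppose $I$ is differentiable at $a$, with gradient $\lambda$. Monotonicity and constant linearity imply $\lambda\in\Delta N$ and $\lambda\cdot a=I(a)$. Hence

$$\frac{d}{dt}\Big|_{t=0}I(g_t(a))=\sum_i\lambda_ia_i^2=I(a)^2+\operatorname{Var}_\lambda(a).\tag{6}$$

The same holds for $I^*$.

**Lemma A.2.** *If some compatible function is $C^2$ and not affine, then $\sigma$ is a Hurwicz–Möbius rule.*

*Proof.* Let $\phi$ be that function. Choose $z_0$ with $\phi'(z_0)\ne0$ and $\phi''(z_0)\ne0$. With $t=h\phi''(z_0)/(2\phi'(z_0))$, Taylor's formula gives, for each fixed $z$,

$$\frac{\phi(z_0+hz)-\phi(z_0)}{h\phi'(z_0)}=g_t(z)+o(t).$$

The left side is compatible for small $h\neq0$ of either sign. Since $T$ is Lipschitz,

$$a\approx b\quad\Longrightarrow\quad T(g_t(a))-T(g_t(b))=o(t).\tag{7}$$

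We claim that there are constants $\kappa_+,\kappa_-\ge0$ such that, for every $b$,

$$\frac{d}{dt}\Big|_{t=0}T(g_t(b))=\big(I(b)^2+\kappa\,w(b)^2,\ I^*(b)^2+\kappa\,w(b)^2\big),\tag{8}$$

where $\kappa=\kappa_+$ if $w(b)\ge0$ and $\kappa=\kappa_-$ otherwise.

If $w(b)=0$, then $b$ is equivalent to a constant vector, and (8) follows from (7).

Suppose the open set $\{w>0\}$ is nonempty. By Rademacher's theorem it contains a point $a^0$ at which $I$ and $I^*$ have gradients $\lambda$ and $\lambda^*$. They have the same gradients at $c+ka^0$ for every $c$ and every $k>0$. Each $b$ with $w(b)>0$ is equivalent to one of these points. By (6) and (7), the derivative in (8) exists and has the stated form, with the coefficients

$$\operatorname{Var}_\lambda(a^0)/w(a^0)^2\quad\text{and}\quad\operatorname{Var}_{\lambda^*}(a^0)/w(a^0)^2$$

in its two coordinates. Now take $b=-a^0$. Here $w(b)=w(a^0)$ and $I$ has gradient $\lambda^*$, so (6) shows that the two coefficients are equal. Call their value $\kappa_+$. The set $\{w<0\}$ is treated in the same way. If either set is empty, put the corresponding constant equal to zero. This proves (8).

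Let $\rho_\pm=\sqrt{1/4+\kappa_\pm}$, and define $P=m-\rho w$, where $\rho$ is chosen by the sign of $w$. Then $P$ is continuous and constant linear, and $P^*=m+\rho w$. Moreover $I=H(P,P^*)$, with

$$\alpha=\frac12+\frac1{4\rho_+},\qquad\beta=\frac12+\frac1{4\rho_-}.$$

Both numbers lie in $(1/2,1]$.

Fix $a$, and let $K$ be the open interval of $t$ for which $1-ta_i>0$ for all $i$. By (8) and the flow property, along the path $g_t(a)$, $t\in K$,

$$\dot w=2mw,\qquad\dot m=m^2+\rho^2w^2.$$

The first equation shows that the sign of $w$ is constant, so $\rho$ is constant along the path. Therefore $\dot P=P^2$. Since $P$ stays finite on $K$,

$$1-tP(a)>0\quad\text{and}\quad P(g_t(a))=g_t(P(a))\qquad(t\in K).$$

If $a\ge0$, then $K$ contains all negative numbers, so $P(a)\ge0$. Likewise $a\le0$ implies $P(a)\le0$. Translation gives $\min_i a_i\le P(a)\le\max_i a_i$.

Finally, every $g$ allowed in Definition 3.2 can be written as $g(z)=g(a_1)+g'(a_1)\,g_t(z-a_1)$, with $1-t(a_i-a_1)>0$ for all $i$. Hence $P$ is a Möbius mean. ∎

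### Step 3: Constructing the Committee

The next lemma does not assume smoothness.

**Lemma A.3.** *If some compatible function is not affine, there are a Hurwicz function $H$ and a committee such that*

$$T(1_S)=\mathbf H(L(1_S),L^*(1_S))\qquad\text{for all }S\subseteq N.$$

*In particular,*

$$T(1_S)\in\{(0,0),\ (1,1),\ (1-\alpha,\alpha),\ (\beta,1-\beta)\}.\tag{9}$$

*If $I=H(P,P^*)$ for a Möbius mean $P$, we can use the same $H$, and then $L(1_S)=P(1_S)$.*

*Proof.* We first establish (9). If $I=H(P,P^*)$, then $P(1_S)$ and $P^*(1_S)$ are fixed points of $z\mapsto z/(2-z)$, because this map fixes the vector $1_S$. They therefore belong to $\{0,1\}$, and (9) holds.

In general, $T(1_{N\setminus S})=(1-I^*(1_S),1-I(1_S))$. So (9) holds for some $\alpha,\beta\in(1/2,1]$ if and only if the following statements hold:

- (a) If $w(1_S)=0$, then $m(1_S)\in\{0,1\}$.
- (b) If $w(1_S)\,w(1_{S'})>0$, then $T(1_S)=T(1_{S'})$.

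If (a) fails, then $1_S\approx b$ for a constant $b\in(0,1)$. If (b) fails, then $1_S\approx b=s+(t-s)1_{S'}$ for some $s<t$ with $(s,t)\ne(0,1)$. In either case, a non-affine compatible $\phi$ satisfies

$$m(\phi(z+h1_S))=m(\phi(z+hb))$$

whenever the arguments lie in its domain. By (4), this says

$$\int\phi(z+h\theta)\,\xi(d\theta)=0,$$

where $\xi$ is the difference of two probability measures. The first has support $\{0,1\}$, and the second has support $\{b\}$ or $\{s,t\}$. Thus $\xi$ is nonzero and finitely supported, so $\int\theta^k\,d\xi\ne0$ for some $k$.

Every mollification of $\phi$ satisfies the same equation locally. Differentiating $k$ times in $h$ at zero shows that its $k$th derivative vanishes. Passing to the limit, $\phi$ is a polynomial. Lemma A.2 now applies and yields (9), contradicting the failure of (a) or (b).

Given (9), let $\mathcal W=\{S:I(1_S)>1/2\}$. This is a committee because $I$ is monotone. We have $L(1_S)=1$ exactly when $I(1_S)>1/2$, and $L^*(1_S)=1$ exactly when $I^*(1_S)>1/2$. Checking the four values in (9) gives the first assertion. The last follows because $\mathbf H$ is injective. ∎

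For the next two lemmas, assume that some compatible function is not affine, and put $\hat I=H(L,L^*)$ and $\hat T=\mathbf H(L,L^*)$. Then $T=\hat T$ on vectors taking at most two values. Given a partition $(A,B,C)$ of $N$, let $\langle x,y,z\rangle$ be the vector equal to $x$ on $A$, $y$ on $B$, and $z$ on $C$.

**Lemma A.4.** *We have $I(a)=\hat I(a)$ if $L(a)=L^*(a)$ or if all $a_i$ lie between $L(a)$ and $L^*(a)$. If $I\ne\hat I$, there is a partition $(A,B,C)$ such that:*

- *(E1) $w(1_C)\ne0$;*
- *(E2) $T\langle x,y,y\rangle=(y,y)$ for all real $x,y$;*
- *(E3) $T\langle x,y,z\rangle\ne T\langle y,y,z\rangle$ for some $x<y<z$.*

*Proof.* Let $y\le z$ be the numbers $L(a)$ and $L^*(a)$ in increasing order. Define $a^-\le a$ by

$$a_i^-=\begin{cases}z&\text{if }a_i\ge z,\\ y&\text{if }y\le a_i<z,\\ \min_j a_j&\text{if }a_i<y,\end{cases}$$

and let $a^+=-(-a)^-\ge a$. Since $L$ and $L^*$ commute with all nondecreasing maps of the line, $\hat T(a^\pm)=\hat T(a)$. Also $T(a^-)\le T(a)\le T(a^+)$. Under either condition in the first assertion, $a^-$ and $a^+$ each take at most two values. That assertion follows.

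If $T(a)\ne\hat T(a)$, then $T$ and $\hat T$ differ at $a^-$ or at $a^+$. Replacing $a$ by $-a$ if necessary, assume they differ at $a^-$. Then $a^-=\langle x,y,z\rangle$ for a partition and numbers $x<y<z$, and $\{L(a^-),L^*(a^-)\}=\{y,z\}$.

Apply nondecreasing maps to this vector. We get $\{L(1_C),L^*(1_C)\}=\{0,1\}$, which gives (E1). We get $L(-1_A)=L^*(-1_A)=0$, which gives (E2) by (4). Finally, $\hat T\langle x,y,z\rangle=\hat T\langle y,y,z\rangle=T\langle y,y,z\rangle$, which gives (E3). ∎

### Step 4: Non-Monotone Compatible Functions

**Lemma A.5.** *If $I\ne\hat I$, every nonconstant compatible function is strictly monotone.*

*Proof.* Take the partition from Lemma A.4. As long as $w\langle-r,0,1\rangle$ has the sign of $w(1_C)$, there are unique $s(r)<t(r)$ with

$$\langle-r,0,1\rangle\approx\langle s(r),s(r),t(r)\rangle.\tag{10}$$

They are continuous in $r$, and $(s(0),t(0))=(0,1)$. By (E3) and continuity, there is $R>0$ such that they are defined on $[0,R]$ and $(s(R),t(R))\ne(0,1)$. Monotonicity then gives $m\langle-R,0,1\rangle<m(1_C)$. Hence $s(R)<0$ or $t(R)<1$.

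Let $\phi$ be compatible on $J$. Apply $\theta\mapsto\phi(z+h\theta)$ to (10), with $h\neq0$ small enough that all arguments lie in $J$. If $\phi(z)=\phi(z+h)$, then (E2) makes the left side equivalent to the constant $\phi(z)$. By (E1) and (4), the right side must be that constant. Thus

$$\phi(z)=\phi(z+h)\ \Longrightarrow\ \phi(z+hs(r))=\phi(z+ht(r))=\phi(z)\quad(0\le r\le R).\tag{11}$$

Suppose $\phi$ is neither constant nor strictly monotone. There is a point of $J$ near which it is not locally injective, so (11) makes it constant on a nondegenerate interval. Some maximal such interval has an endpoint in $J$. After affine changes of variables, we may assume that $\phi=0$ on $[-\delta,0]$ for some $\delta>0$, and that $\phi$ is not identically zero on any $[0,\varepsilon]$.

If $s(R)<0$, apply (11) with $z=0$ and a small $h<0$. It gives $\phi=0$ on $[0,hs(R)]$, a contradiction.

Otherwise $0\le s(R)<t(R)<1$. Choose a small $h>0$ with $c:=\phi(h(1-t(R)))\ne0$, and put $z=-ht(R)$. Applying $\theta\mapsto\phi(z+h\theta)$ to (10) at $r=R$ gives $\langle0,0,c\rangle\approx0$. This contradicts (E1). ∎

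**Lemma A.6.** *If some compatible function is not monotone, then $\sigma$ is bilateral.*

*Proof.* Let $\phi$ be that function. By Lemmas A.3 and A.5, $I=H(L,L^*)$. So two vectors are equivalent exactly when they have the same pair $(L,L^*)$.

Define the *type* of a coalition by $\tau(S)=(L(1_S),L^*(1_S))$. Types are nondecreasing in $S$. Taking complements interchanges the types $(0,0)$ and $(1,1)$ and preserves each of the other two.

By continuity, there are $x<y<z$ with $\phi(x)=\phi(z)\ne\phi(y)$. Let $A$ and $C$ be disjoint, possibly empty, let $B=N\setminus(A\cup C)$, and put $a=\langle x,y,z\rangle$. Then $L(a)=z$ if $L(1_C)=1$, $L(a)=x$ if $L^*(1_A)=1$, and $L(a)=y$ otherwise. The same holds with $L$ and $L^*$ interchanged. So $\tau(A)$ and $\tau(C)$ determine $T(a)$. Since $\phi(a)=\phi(y)+(\phi(x)-\phi(y))1_{A\cup C}$, compatibility implies:

$$\text{for disjoint }A,C,\text{ the type }\tau(A\cup C)\text{ depends only on }(\tau(A),\tau(C)).\tag{12}$$

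Call expert $i$ *null* if $\tau(\{i\})=(0,0)=\tau(\emptyset)$. By (12), adding a null expert never changes the type of a coalition. Hence $L$ does not depend on null experts.

Suppose $i,j,k$ are distinct and not null. None has type $(1,1)$, since the other two would then be null. Therefore $\tau(\{j\})\le\tau(N\setminus\{i\})=\tau(\{i\})$. By symmetry, all three have the same type $\tau_0\in\{(0,1),(1,0)\}$. Apply (12) to the pairs $(\{i\},\{j\})$ and $(\{i\},N\setminus\{i\})$. This gives $\tau(\{i,j\})=\tau(N)=(1,1)$. But $\tau(\{i,j\})\le\tau(N\setminus\{k\})=\tau_0$, a contradiction.

Thus $L$ depends on at most two coordinates. It is one of $a_i$, $\min(a_i,a_j)$, and $\max(a_i,a_j)$, so $\sigma$ is bilateral. ∎

### Step 5: Bayes' Rule

**Lemma A.7.** *If $|E|\ge3$ and every $\phi_{p,q,v}$ is monotone, then $\Phi$ is Bayesian.*

*Proof.* By continuity and separation,

$$\Phi([p,q])\subseteq[\Phi(p),\Phi(q)]\qquad(p,q\in D_E).\tag{13}$$

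First let $p(E)=1$, and suppose $p_i,p_j>0$ for distinct states $i,j$. If $p$ is not supported on $\{i,j\}$, write it as a mixture of its conditionals on $\{i,j\}$ and on $E\setminus\{i,j\}$. By (13) and the support condition, $\Phi(p)$ has the same odds between $i$ and $j$ as the revision of the first conditional. Hence

$$\Phi(p)_i/\Phi(p)_j=f_{ij}(p_i/p_j)$$

for a positive continuous function $f_{ij}$.

For distinct $i,j,k\in E$, we have $f_{ik}(st)=f_{ij}(s)f_{jk}(t)$ for all $s,t>0$. Setting $s=1$ or $t=1$ shows that all the functions $f_{ij}/f_{ij}(1)$ coincide. Their common value is multiplicative and continuous, so it is $s^\eta$ for some $\eta$. Let $\ell$ be the revision of the uniform distribution on $E$. Then $\Phi(p)_i\propto\ell_ip_i^\eta$ on the support of $p$.

On three states of $E$, the revisions of $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$ both satisfy the linear equation $x_1/\ell_1=x_2/\ell_2+x_3/\ell_3$. By (13), so does the revision of $(\frac12,\frac14,\frac14)$. Thus $2^{-\eta}=2\cdot4^{-\eta}$, and $\eta=1$.

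Now let $0<p(E)<1$. Write $p=(1-z)p^E+zq$, where $p^E$ is the conditional on $E$ and $q(E)=0$. For $k\in E$, the belief $q_\varepsilon=(1-\varepsilon)q+\varepsilon\delta_k$ is revised to $\delta_k$. Apply (13) to $p^E$ and $q_\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\Phi(p)\in[\Phi(p^E),\delta_k]$. Hence $\Phi(p)_k\ge\Phi(p^E)_k$ for every $k\in E$, so $\Phi(p)=\Phi(p^E)$. ∎

We can now prove Theorem 3.2. If $\sigma$ is bilateral, all three statements hold. Otherwise Lemmas A.1 and A.6 show that every $\phi_{p,q,v}$ is monotone, and Lemma A.7 shows that $\Phi$ is Bayesian. The non-affine compatible function of Lemma A.1 is then smooth. Lemma A.2 gives the second statement, and Lemmas A.3 and A.4 give the third. ∎

## Appendix B: Proofs for Sections 3 and 4

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Suppose some compatible function is not affine and $I=H(P,P^*)$ for a Möbius mean $P$. If $P(a)\in\{a_1,\dots,a_n\}$ for a dense set of $a$, then $P$ is a committee functional.*

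*Proof.* By continuity, the inclusion holds for all $a$. Take $L$ from Lemma A.3. Fix a strict ordering of the coordinates. The vectors with this ordering form a connected open cone, on which $P(a)=a_i$ and $L(a)=a_j$ for fixed $i,j$. These formulas extend to its closure. If $i\ne j$, the closure contains an indicator $1_S$ with exactly one of $i,j$ in $S$. This contradicts $P(1_S)=L(1_S)$. ∎

*Necessity.* Suppose $\sigma$ commutes with $\Phi$ and is not bilateral. By Theorem 3.2, $\Phi$ is Bayesian and $(P,P^*)=\mathbf H^{-1}\circ T$ for a Möbius mean $P$. So $P$ is piecewise linear. On the interior of a full-dimensional piece, write $P(a)=\pi\cdot a$, where $\sum_i\pi_i=1$. Differentiating $P(g_t(a))=g_t(P(a))$ at zero gives

$$\sum_i\pi_ia_i^2=(\pi\cdot a)^2$$

on an open set. Comparing coefficients gives $\pi_i^2=\pi_i$, so $\pi$ is a coordinate vector. Lemma B.1 applies.

*Sufficiency.* Bilateral rules were treated in Section 3.1. Let $I=H(L,L^*)$, and let $\Phi$ be any Bayesian revision. Inverting $\mathbf H$ shows that the first line of (2) equals $V(v)=L(\boldsymbol\mu\cdot v)$. For each expert,

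$$\Phi(\mu_i)\cdot v\ge x\iff\mu_i\cdot(\ell\,(v-x))\ge0.$$

Also, $L(a)\ge x$ exactly when $\{i:a_i\ge x\}\in\mathcal W$. It follows that $V_\ell(v)=L(\Phi\boldsymbol\mu\cdot v)$, and the last line of (2) equals $U_{\Phi\boldsymbol\mu}$. This argument does not use $|E|\ge3$. ∎

### B.2 Proof of Theorem 3.3

Let $a_i$ be expert $i$'s probability of the first state. By (5), $U_{\boldsymbol\mu}$ and $T(a)$ determine each other.

*Sufficiency.* In the first case, $T(a)$ determines $(P(a),P^*(a))$, and both means commute with $\phi$. So $T(a)$ determines $T(\phi(a))$. In the second case, the same argument applies to $L$ and $L^*$. The third case was treated in Section 3.1.

*Necessity.* The function $\phi$ is compatible by Lemma A.1, and it is not affine. Lemma A.2 settles the first case and Lemma A.6 the third.

In the second case, Lemma A.2 gives $I=H(P,P^*)$. Suppose $I\ne\hat I$, and take the partition from Lemma A.4. By Lemma A.5, $\phi$ is strictly increasing.

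For $x<y<z$, let $Q_1\le Q_2$ be the values of $P$ and $P^*$ at $\langle x,y,z\rangle$, in increasing order. Any two increasing triples are related by a map allowed in Definition 3.2. Hence the sign of $P^*-P$, and the order of each $Q_k$ relative to $x,y,z$, do not depend on the triple. Letting $x\uparrow y$ shows that this sign is that of $w(1_C)$. So $Q_1<Q_2$ and

$$\langle x,y,z\rangle\approx\langle Q_1,Q_1,Q_2\rangle.\tag{14}$$

Letting $y\uparrow z$ and using (E2) shows that $Q_1\ne x$. By (E3), $(Q_1,Q_2)\ne(y,z)$. Therefore one of the two functions, call it $Q$, lies always in $(x,y)$ or always in $(y,z)$. Applying $\phi$ to (14) gives

$$Q(\phi(x),\phi(y),\phi(z))=\phi(Q(x,y,z)).$$

Fix $0<x_0<y_0<z_0<1$. Let $g$ be the fractional linear map, increasing on $[\phi(x_0),\phi(z_0)]$, for which $g\circ\phi$ fixes these three points. The set $F$ of fixed points of $g\circ\phi$ in $[x_0,z_0]$ is closed. It contains $Q(x,y,z)$ whenever it contains $x<y<z$.

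Suppose $Q$ lies between its first two arguments. A gap $(x,y)$ of $F$ inside $[x_0,y_0]$ would contain $Q(x,y,z_0)\in F$, so $F\supseteq[x_0,y_0]$. In the other case, $F\supseteq[y_0,z_0]$ by the same reasoning. Since the triple was arbitrary, $\phi$ is fractional linear on every compact subinterval of $(0,1)$, hence on $[0,1]$. It is increasing and fixes $0$ and $1$, so $\phi(z)=kz/(kz+1-z)$ for some $k>0$. Then $\Phi$ is Bayesian, a contradiction. ∎

### B.3 Proof of Theorem 4.1

Oligarchies are committee rules, so sufficiency follows from Theorem 3.1.

For necessity, let $O$ be the set of experts who receive positive weight from some $\lambda\in\Lambda$. Then $I$ depends only on the coordinates in $O$. For every nonempty proper subset $S$ of $O$, we have $I^*(1_S)>0$, $I(1_S)<1$, and $I(1_S)\le I^*(1_S)$. By Lemma A.1 and (9), $T(1_S)=(1-\alpha,\alpha)$.

If $|O|\le2$, the rule is therefore bilateral. If $|O|\ge3$, superadditivity of $I$, applied to two singletons in $O$, gives $1-\alpha\ge2(1-\alpha)$. Thus $\alpha=1$, and $\max_{\lambda\in\Lambda}\lambda_i=1$ for each $i\in O$. The rule is an oligarchy, and $\Phi$ is Bayesian by Theorem 3.2. ∎

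### B.4 Proof of Theorem 4.2

*Sufficiency.* For a committee rule, Section B.1 with $\ell=1_E$ gives the stated formula for $\Gamma$. Suppose $U(vEh)\ge U(v'Eh)$ for all $h$, and let $x=\Gamma(U)(v')$. Then $U(vEx)\ge U(v'Ex)\ge x$, so $\Gamma(U)(v)\ge x$.

*Necessity.* Lemmas A.1 and A.2 give $I=H(P,P^*)$. Suppose $I(a)\ne P(a)$ for some $a$, which we may take in $(0,1)^n$. Then $P(a)\ne P^*(a)$, and the Hurwicz weight $\gamma$ that applies at $a$ is less than one.

Choose states $1,2\in E$ and $3\notin E$. On these states let $p_z=(z/2,\,1-z,\,z/2)$, and put $\mu_i=p_{a_i}$. Under $p_z$, the conditional probability of state 1 is $g(z)=z/(2-z)$. Let $v=1_{\{1\}}$ and

$$x=\max\{g(I(a)),\,g(I^*(a))\}.$$

By (5), $U_{\boldsymbol\mu}$ is either the minimum or the maximum of the expectations under $p_{I(a)}$ and $p_{I^*(a)}$. For every $h$, both beliefs weakly prefer $xEh$ to $vEh$, and $(-v)Eh$ to $(-x)Eh$. Conditional Dominance therefore gives $I(g(a))\le x$ and $I^*(g(a))\le x$. But $g$ is strictly convex, so

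$$I(g(a))=\gamma\,g(P(a))+(1-\gamma)\,g(P^*(a))>g(I(a)).$$

Likewise $I^*(g(a))>g(I^*(a))$. One of the two values exceeds $x$, a contradiction.

Hence $I=P$. At each point where $I$ is differentiable, (6) and $I(g_t(a))=g_t(I(a))$ give $\operatorname{Var}_\lambda(a)=0$. So $I(a)\in\{a_1,\dots,a_n\}$ at these points. They are dense, and Lemma B.1 completes the proof. ∎

### B.5 Proof of Theorem 4.3

Strong Pareto implies $I(1_S)<I(1_{S'})$ whenever $S\subsetneq S'$. To see this, let the experts in $S$, $S'\setminus S$, and $N\setminus S'$ be certain of states 1, 2, and 3 respectively, and compare the bets on $\{1\}$ and $\{1,2\}$.

In particular, $0<I(1_S)<1$ for every nonempty proper $S$. Suppose the rule commutes with a revision. By Lemma A.1 and (9), such an $S$ has $I(1_S)+I^*(1_S)=1$, that is, $I(1_S)=I(1_{N\setminus S})$. Since $n\ge3$,

$$I(1_{\{1\}})<I(1_{N\setminus\{2\}})=I(1_{\{2\}})<I(1_{N\setminus\{1\}})=I(1_{\{1\}}),$$

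which is impossible. ∎

## Appendix C: Proof of Proposition 3.1

The function (3) is continuous and constant linear. For $0<d\le e$, the partial derivatives of $k$ are nonnegative and satisfy

$$k_d+k_e=\frac{2e^2+d^2}{(d+2e)^2}\le\frac12.$$

Each branch of (3) is therefore nondecreasing in $y$, $z$, and $a_3$, so (3) defines a dual-self rule. It is not piecewise linear, because $k$ is linear on no open set.

Let $x=\min(a_1,a_2,a_3)$. Put $P(a)=z$ if $y=z$, and otherwise define $P(a)$ by

$$\frac1{z-P(a)}=\frac23\cdot\frac1{z-y}+\frac13\cdot\frac1{z-x}.\tag{15}$$

Then $x\le P(a)\le y$ and $z-P(a)\le\frac32(z-y)$, so $P$ is continuous and $P\le P^*$. For a fractional linear $g$ that is finite at $z$, the quantity $1/(g(z)-g(\theta))$ is an affine function of $1/(z-\theta)$. Hence the maps in Definition 3.2 preserve (15), and $P$ is a Möbius mean. Substitution gives $I=\frac23P+\frac13P^*$.

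It follows that $U_{\boldsymbol\mu}$ and $V_{\boldsymbol\mu}(v):=P(\boldsymbol\mu\cdot v)$ determine each other. Let $\Phi$ be Bayesian. We show that $V_{\boldsymbol\mu}$ determines $V_{\Phi\boldsymbol\mu}$.

*Case 1: The three beliefs are collinear.* Write $\mu_i=p+a_i(q-p)$, with $p,q\in D_E$ and $a\in[0,1]^3$. As in (5), $V_{\boldsymbol\mu}$ is the minimum of the expectations under the two beliefs $p+P(a)(q-p)$ and $p+P^*(a)(q-p)$. It is piecewise linear, and it determines this pair of beliefs. Bayes' rule gives

$$\Phi(p+\theta(q-p))=\Phi(p)+g(\theta)\,(\Phi(q)-\Phi(p)),\qquad g(\theta)=\frac{\theta\,\ell\cdot q}{\theta\,\ell\cdot q+(1-\theta)\,\ell\cdot p}.$$

Since $P$ and $P^*$ commute with $g$, the function $V_{\Phi\boldsymbol\mu}$ is the minimum of the expectations under the revisions of the same two beliefs.

*Case 2: The three beliefs are not collinear.* They are then linearly independent, so $v\mapsto\boldsymbol\mu\cdot v$ maps onto $\mathbb R^3$. Where $a_3<y<z$, the function $V_{\boldsymbol\mu}$ is linear on no open set. This distinguishes the present case from Case 1. Where $a_3\ge y$, it equals $\min(\mu_1\cdot v,\mu_2\cdot v)$. Thus $\mu_1$ and $\mu_2$ are exactly the linear functions that agree with $V_{\boldsymbol\mu}$ on a nonempty open set.

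Knowing them, we recover $x=\min_i\mu_i\cdot v$ from (15) wherever $y<z$. On the nonempty open set where $x<y<z$, this is $\mu_3\cdot v$, which determines $\mu_3$. So $V_{\boldsymbol\mu}$ determines the profile up to an exchange of experts 1 and 2. Such an exchange does not affect $V_{\Phi\boldsymbol\mu}$. ∎
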